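\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\W}{\mathcal W}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\Sym}{\operatorname{Sym}}

\title{\bf A Lower Bound for the Decoupling of Backward Stochastic Linear-Quadratic Problems with Noisy Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
This paper asks whether the explicit solution of backward stochastic linear-quadratic problems with partial information extends to noisy observations. We consider a scalar, uniformly convex problem with a nonzero state weight of either sign, and a time-invariant Kalman--Bucy observation with a nonzero signal. A decoupling scheme is a finite sequence of linear backward and forward equations with filtering, solved one after another, with arbitrary dimensions and bounded deterministic coefficients. We prove that, for a dense $G_\delta$ set of terminal states, no such scheme yields the optimal control, whereas two equations suffice when the signal vanishes. If $L$ equations are used and their coefficients have size at most $K$, in the natural scaling, then the worst excess cost over terminal states of unit norm is at least $e^{-c_LK}$. For large $K$, a scheme of four equations attains $e^{-cK}$, so the exponent has the right order in $K$.

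\section{Introduction}

Backward stochastic linear-quadratic (BSLQ) problems are usually solved by decoupling. The optimal control is characterized by a Hamiltonian system, which couples a backward stochastic differential equation (BSDE) with a forward equation (SDE). A Riccati equation then turns this system into linear equations that can be solved successively. Lim and Zhou~\cite{LZ} did this for nonnegative weights. Sun et al.~\cite{SWX,SWenX} treated indefinite weights under uniform convexity.

Under partial information the Hamiltonian system also contains conditional expectations; see Huang et al.~\cite{HWX}. Wang et al.~\cite{WWY} decoupled it into a BSDE and an SDE with filtering. Li, Yu and Yue~\cite[Theorems 3.3 and 3.4]{LYY} obtained such a representation for all uniformly convex costs with bounded deterministic coefficients in their class, and for every square-integrable terminal state. Their controller observes one component of the driving Brownian motion. In \cite[Section 4]{LYY} they propose partial observation as the next case to be studied.

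For a linear Gaussian observation there are reasons to expect a similar answer. The observation filtration is still generated by one Brownian motion, the innovation. Forward problems are solved by separation (see Sun and Xiong~\cite{SX}). Wang et al.~\cite{WWX} obtained explicit controls for forward-backward systems whose terminal value is affine in the forward state.

We show that for general terminal states the expectation is false, even when the observation does not depend on the control. Our example is
\[
\mathrm dY=u\dd t+Z_1\dd W_1+Z_2\dd W_2,\quad Y(T)=\xi,\qquad J(\xi;u)=\E\int_0^T(qY^2+u^2)\dd t,
\]
with $q\ne0$ and $q>-\pi^2/(4T^2)$. The observation is any model of the form \eqref{obs} with a nonzero signal, for instance $W_2(t)+h\int_0^tW_1(s)\dd s$ with $h\neq0$ arbitrarily small. We compare the optimal control with all \emph{decoupling schemes} (Definition~\ref{def}). These are finite sequences of linear equations with filtering and bounded deterministic coefficients, driven by $W_1$, $W_2$ and the innovation. The size of the coefficients is called the gain. The results for this example are as follows.

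(1) For a dense $G_\delta$ set of terminal states, no scheme produces the optimal control, even if its length, dimensions and coefficients are chosen to suit the terminal state (Theorem~\ref{lower}). Among the models \eqref{obs}, the one in \cite{LYY} is therefore the only one in which a scheme solves the problem for all terminal states.

(2) For all $L,K\ge1$ there is a terminal state of unit norm on which every scheme with $L$ steps and gain $K$ loses at least $e^{-c_LK}$. The bound does not depend on the dimensions of the equations. The terminal state is a Wiener polynomial of degree at most $c_LK$.

(3) Both orders in (2) are sharp for $L\ge4$. We construct a scheme with four steps and gain $O(k)$ that is exact on polynomials of degree at most $k$, and whose loss on the whole unit ball decays geometrically in $k$ (Theorem~\ref{upper}).

We know of no earlier lower bound on decoupling for BSLQ problems. The nearest analogue is the theorem of Hazewinkel et al.~\cite{HMS} that the cubic sensor has no finite-dimensional filter. Here the filter is finite-dimensional, and the obstruction is that conditional expectations for the two filtrations do not commute. We split a time interval into $L+1$ parts and attach a Gaussian test variable to each. Up to a superexponentially small error, one step of a scheme can create dependence of high degree on only one more test variable. The optimal control depends to high degree on all of them at once.

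The construction in (3) uses two known ideas. Conditional expectations given a hidden state are described by a BSDE in the observation filtration, as in the dual control system of Kim and Mehta~\cite{KM}. Polynomial functionals of a linear Gaussian model lead to finite closed systems, as in Marcus and Willsky~\cite{MW}.

Section~\ref{s2} formulates the problem and defines the schemes. Section~\ref{s3} proves the lower bound and then the upper bound. Section~\ref{s4} discusses their scope.

\section{Problem Formulation}\label{s2}

Fix $T>0$. Let $(W_1,W_2)$ be a standard Brownian motion with augmented filtration $\mathbb F=\{\mathcal F_t\}$. We write $|\cdot|$ for the Euclidean norm of a vector and the \emph{operator} norm of a matrix. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$ for random variables and to $L^2([0,T]\times\Omega)$ for processes. A random variable has \emph{degree} at most $k$ if it lies in the sum of the Wiener chaoses of orders $0,\dots,k$.

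Given $F\in\R^{d\times d}$ and $\sigma,h\in\R^d$, consider the signal and the observation
\begin{equation}\label{obs}
\mathrm d\theta=F\theta\dd t+\sigma\dd W_1,\qquad \mathrm dO=h^\top\theta\dd t+\mathrm dW_2,\qquad \theta(0)=0,\quad O(0)=0.
\end{equation}
Let $\mathbb G=\{\mathcal G_t\}$ be the augmented filtration of $O$, and put
\[
P_t=\E[\,\cdot\mid\mathcal F_t],\qquad Q_t=\E[\,\cdot\mid\mathcal G_t],\qquad \widehat X(t)=Q_tX(t).
\]
The innovation $\nu(t)=O(t)-\int_0^th^\top\widehat\theta\dd s$ is a Brownian motion that generates $\mathbb G$; see \cite{LS}.

\medskip
\noindent{\bf Hypothesis (H1)}\ The function $t\mapsto h^\top e^{Ft}\sigma$ is not identically zero.
\medskip

If (H1) fails, then $O=W_2$, which is the setting of \cite{LYY}. The process $O$ depends on $(F,\sigma,h)$ only through this function. Under (H1) we therefore pass to a minimal realization, so that $(F,\sigma)$ is controllable and $(F,h^\top)$ is observable.

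For $\xi\in L^2_{\mathcal F_T}(\Omega;\R)$ and $u\in\mathcal U_{ad}=L^2_{\mathbb G}(0,T;\R)$, the state and the cost are
\begin{equation}\label{state}
\mathrm dY=u\dd t+Z_1\dd W_1+Z_2\dd W_2,\quad Y(T)=\xi,\qquad J(\xi;u)=\E\int_0^T(qY^2+u^2)\dd t.
\end{equation}

\noindent{\bf Problem (BSLQ-O)}\ Given $\xi$, find $u^*_\xi\in\mathcal U_{ad}$ attaining $V(\xi)=\inf_{u\in\mathcal U_{ad}}J(\xi;u)$.

\medskip
\noindent{\bf Hypothesis (H2)}\ The constant $q$ satisfies $q\ne0$ and $q>-\pi^2/(4T^2)$.
\medskip

Since $Y(r)=P_r(\xi-\int_r^Tu\dd s)$, we have $J(\xi;u)=\langle(I+q\mathcal A)u,u\rangle-2q\langle\mathcal B\xi,u\rangle+J(\xi;0)$, where
\begin{equation}\label{AB}
(\mathcal Au)(t)=Q_t\int_0^tP_r\int_r^Tu(s)\dd s\dd r,\qquad(\mathcal B\xi)(t)=Q_t\int_0^tP_r\xi\dd r.
\end{equation}
Wirtinger's inequality gives $0\le\mathcal A\le(2T/\pi)^2I$, with equality at $u(t)=\sin(\pi t/2T)$. The inequality in (H2) is thus exactly the uniform convexity assumed in \cite{LYY}. With $q^-=\max(-q,0)$ and $\delta=1-4q^-T^2/\pi^2>0$, we obtain
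\begin{equation}\label{gap}
u^*_\xi=q(I+q\mathcal A)^{-1}\mathcal B\xi,\qquad
\delta\|u-u^*_\xi\|^2\le J(\xi;u)-V(\xi)\le(1+|q|T^2)\|u-u^*_\xi\|^2.
\end{equation}
So the optimal control exists and is unique. Our question is whether it can be computed from decoupled equations. Write $\overline X=(X,\widehat X)$; tuples are read as column vectors.

\begin{Definition}\label{def}
A \emph{decoupling scheme} $\mathfrak S$ stores a vector process $\Lambda$ and a random vector $\chi$. Initially $\Lambda\equiv1$ and $\chi=(1,\xi,Q_T\xi)$. It performs finitely many steps of the following two kinds, in any order.

A \emph{backward step} solves, for $\varphi=(\varphi_1,\varphi_2)$ and $\beta=(\beta_1,\beta_2,\beta_3)$ with $(\varphi_2,\beta_3)$ adapted to $\mathbb G$,
\begin{equation}\label{back}
\begin{cases}
\mathrm d\varphi_1=f_1\dd t+\beta_1\dd W_1+\beta_2\dd W_2,&\varphi_1(T)=\chi_1,\\
\mathrm d\varphi_2=\widehat f_2\dd t+\beta_3\dd\nu,&\varphi_2(T)=Q_T\chi_2,\\
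(f_1,f_2)=A\overline\varphi+C\overline\beta+D\Lambda,&(\chi_1,\chi_2)=G\chi.
\end{cases}
\end{equation}
It appends $\overline\varphi,\overline\beta$ to $\Lambda$ and $\varphi(0)$ to $\chi$. A \emph{forward step} solves
\begin{equation}\label{forw}
\begin{cases}
\mathrm dX=(A\overline X+D\Lambda)\dd t+f_1\dd W_1+f_2\dd W_2+\widehat f_3\dd\nu,\qquad X(0)=G\,\E\chi,\\
(f_1,f_2,f_3)=C\overline X+D'\Lambda.
\end{cases}
\end{equation}
It appends $\overline X$ to $\Lambda$ and $\overline X(T)$ to $\chi$. After the last step the scheme returns $u^{\mathfrak S}_\xi=D\widehat\Lambda$.

Here $A,C,D,D'$ are bounded measurable deterministic matrix functions of time, and $G$ is a constant matrix. They are chosen anew in each step and in the output, and the dimensions are arbitrary. For $K\ge1$, the scheme has \emph{gain} at most $K$ if always $|A|,|C|^2,|D|,|D'|,|G|\le K$. We denote by $\mathscr S(L,K)$ the set of schemes with at most $L$ steps and gain at most $K$.
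\end{Definition}

The matrix $C$ is squared because $|A|$ and $|C|^2$ both scale as rates. Filtering is a contraction in $L^2$, so each step has a unique solution, obtained by the usual Picard iteration. It\^o's formula and Gronwall's inequality give a constant $c_0=c_0(T)$ such that
\begin{equation}\label{step}
\|\Lambda_{\rm new}\|+\|\chi_{\rm new}\|\le e^{c_0K}(\|\Lambda\|+\|\chi\|).
\end{equation}
In a forward step, $\sup_t\|X(t)\|$ obeys the same bound.

The representation in \cite[Theorem 3.4]{LYY} is a scheme with two steps. Linear feedback laws are also covered, since inserting $u=\Theta\widehat Y+D\widehat\Lambda$ into \eqref{state} gives a backward step. The processes $\theta$, $\widehat\theta$ and $O$ are available as inputs after one forward step.

\begin{Example}\label{ex}
Suppose that (H2) holds and (H1) fails. Let $\dot\Gamma=q\Gamma^2-1$ with $\Gamma(T)=0$, and solve
\[
\mathrm d\varphi=q\Gamma\widehat\varphi\dd t+\beta_1\dd W_1+\beta_2\dd W_2,\quad\varphi(T)=\xi;\qquad
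\mathrm dX=q(\varphi-\Gamma\widehat X)\dd t,\quad X(0)=0.
\]
Put $Y=\varphi-\Gamma\widehat X$. Since $\mathbb G$ is generated by $W_2$, we have $\mathrm d\widehat X=q\widehat Y\dd t$. Hence $Y$ is the state for $u=\widehat X$, and $u(t)=qQ_t\int_0^tY\dd r$. By \eqref{gap}, $u=u^*_\xi$ for every $\xi$.
\end{Example}

\section{Main Results}\label{s3}

Hypotheses (H1) and (H2) are in force until Corollary~\ref{cor}. Constants may depend on $T,q,F,\sigma,h$.

\subsection{The two conditional expectations}

Let $\Pi$ be the covariance of $\theta-\widehat\theta$, and let $\Phi$ be the transition matrix of the filter:
\[
\dot\Pi=F\Pi+\Pi F^\top+\sigma\sigma^\top-\Pi hh^\top\Pi,\quad\Pi(0)=0;\qquad
\dot\Phi=(F-\Pi hh^\top)\Phi,\quad\Phi(0)=I.
\]
Set
\[
m=\Phi^{-1}(\theta-\widehat\theta),\qquad\Sigma=\E[mm^\top]=\Phi^{-1}\Pi\Phi^{-\top},\qquad\kappa=\Phi^\top h,\qquad N(r,s)=\int_r^s\kappa\kappa^\top\dd t.
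\]
The functions $\Sigma$ and $\kappa$ are real analytic. The Kalman--Bucy equations become
\begin{equation}\label{KB}
\mathrm dm=\Phi^{-1}\sigma\dd W_1-\Sigma\kappa\dd W_2,\quad\mathrm d\nu=\kappa^\top m\dd t+\mathrm dW_2,\quad
\dot\Sigma=\Phi^{-1}\sigma\sigma^\top\Phi^{-\top}+\Sigma\kappa\kappa^\top\Sigma.
\end{equation}
In particular, $m$ is an $\mathbb F$-martingale, and $m(t)$ is independent of $\mathcal G_t$.

\begin{Lemma}\label{filter}
For $f\in L^2(0,T)$, $x\in\R^d$ and $r\le s$,
\begin{equation}\label{PQ}
P_r\int_0^Tf\dd\nu=\int_0^rf\dd\nu+m(r)^\top\int_r^Tf\kappa\dd t,\qquad
Q_s\big(x^\top m(r)\big)=\int_r^s\kappa(t)^\top\Sigma(r)x\dd\nu(t).
\end{equation}
If $0<r<s\le T$, then $\Sigma(r)>0$, $N(r,s)>0$, and all eigenvalues of $\Sigma(r)N(r,s)$ lie in $(0,1)$.
\end{Lemma}

\begin{proof}
The first identity follows from \eqref{KB}. It gives $\E[x^\top m(r)\int_0^Tf\dd\nu]=x^\top\Sigma(r)\int_r^Tf\kappa\dd t$ for all $f$, which proves the second.

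Suppose that $x^\top\Sigma(r)x=0$. By \eqref{KB}, $w=\Phi^{-\top}x$ satisfies $\sigma^\top w=h^\top\Pi w=0$ on $[0,r]$. Then $\dot w=-F^\top w$ there, and controllability gives $x=0$. Suppose next that $x^\top N(r,s)x=0$. Then $w=\Phi x$ satisfies $h^\top w=0$, hence $\dot w=Fw$, on $[r,s]$, and observability gives $x=0$. Finally, \eqref{KB} gives $-\frac{\mathrm d}{\mathrm dt}\Sigma^{-1}\ge\kappa\kappa^\top$. Therefore $N(r,s)\le\Sigma(r)^{-1}-\Sigma(s)^{-1}<\Sigma(r)^{-1}$.
\end{proof}

Let $H$ be the first Wiener chaos of $(W_1,W_2)$. We use two standard facts about Wick products of elements of $H$ \cite[Chapters 3 and 4]{J}:
\begin{equation}\label{wick}
\big\langle\wick{v_1\cdots v_n},\wick{w_1\cdots w_n}\big\rangle=\sum_{\pi\in S_n}\prod_{i=1}^n\langle v_i,w_{\pi(i)}\rangle,\qquad
P_t\wick{v_1\cdots v_n}=\wick{(P_tv_1)\cdots(P_tv_n)}.
\end{equation}
The second identity also holds for $Q_t$. In particular, $P_t$ and $Q_t$ preserve each chaos, and so does the map $\xi\mapsto u_\xi^*$.

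For a nonempty set $U\subset H$ and an integer $l\ge0$, define
\[
\W(U,l)=\overline{\operatorname{span}}\big\{\wick{v^nw_1\cdots w_j}\ :\ v\in U,\ n\ge0,\ 0\le j\le l,\ w_1,\dots,w_j\in H\big\}\subset L^2(\Omega).
\]
This space contains every variable of degree at most $l$. A vector is said to belong to it if all its components do.

\begin{Lemma}\label{spaces}
{\rm(i)} $P_t\W(U,l)\subset\W(P_tU,l)$ and $Q_t\W(U,l)\subset\W(Q_tU,l)$.

{\rm(ii)} Let $X\in\W(U,l)$, and write $X=\E X+\sum_{i=1}^2\int_0^T\beta_i\dd W_i$ and $Q_TX=\E X+\int_0^T\beta_3\dd\nu$. Then $\beta_1(t),\beta_2(t)\in\W(P_tU,l)$ and $\beta_3(t)\in\W(Q_tU,l)$ for a.e.\ $t$.

{\rm(iii)} Let $f\in L^2_{\mathbb F}(0,t;\R)$ satisfy $f(s)\in\W(U,l)$ for a.e.\ $s$. Then $\int_0^tf\dd W_i\in\W(U,l+1)$. If $f$ is $\mathbb G$-adapted, the same holds for $\int_0^tf\dd\nu$.
\end{Lemma}

\begin{proof}
Part (i) follows from \eqref{wick}. If $X=\wick{v_1\cdots v_n}$, then $\beta_1(t)$ and $\beta_2(t)$ are deterministic linear combinations of the products $\wick{\prod_{j\ne i}P_tv_j}$, and the same holds for $\beta_3(t)$ with $Q_t$. This proves (ii) for the generators. Linearity and the It\^o isometry give the general case.

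The space $\W(U,l)$ is the direct sum of its intersections with the chaoses. In (iii) we may thus assume that $f$ takes values in one chaos. There the It\^o integral is the restriction of a bounded linear map, which sends $\gamma(s)X$ with deterministic $\gamma$ to the Wick product of $X$ and $\int_0^t\gamma\dd W_i$ (respectively $\int_0^t\gamma\dd\nu$). It remains to approximate $f$ by finite sums of such terms with $X\in\W(U,l)$.
\end{proof}

\subsection{The controls produced by a scheme}

A \emph{test variable} for an interval $(r,s)$ is a variable $g=\int_r^s\gamma\dd\nu$, with $\gamma$ deterministic, $\int_r^s\gamma^2\dd t=1$ and $\int_r^s\gamma\kappa\dd t=0$. Every interval has test variables. By \eqref{PQ} and $Q_t=Q_tP_t$,
\begin{equation}\label{test}
P_tg=Q_tg=0\quad(t\le r),\qquad P_tg=Q_tg=g\quad(t\ge s).
\end{equation}
Let $0\le t_0<\dots<t_M=T$, and let $g_i$ be a test variable for $I_i=(t_{i-1},t_i)$. Define
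\[
H_j=\{v\in H:\ \langle v,g_i\rangle\ne0\text{ for at most }j\text{ indices }i\in\{1,\dots,M\}\}.
\]
By \eqref{test}, applying $P_t$ or $Q_t$ to $v$ leaves $\langle v,g_i\rangle$ unchanged if $t_i\le t$, and makes it zero if $t_{i-1}\ge t$. At most one index falls in neither case. In particular, $Q_tH_j\subset H_{j+1}$ and $Q_TH_j\subset H_j$.

A single step of a scheme applies conditional expectations at all times. The next result shows that it nevertheless raises the index $j$ by at most one.

\begin{Proposition}\label{schemes}
For each $L\ge1$ there is $c_1=c_1(T,L)\ge1$ with the following property. If $\mathfrak S\in\mathscr S(L,K)$, $\xi\in\W(H_0,l)$ and $n\ge c_1K$ is an integer, then there is a process $u^{(n)}$ such that
\[
u^{(n)}(t)\in\W(H_L,l+Ln)\ \text{ for a.e. }t,\qquad\|u^{\mathfrak S}_\xi-u^{(n)}\|\le(c_1K/n)^{n/2}(1+\|\xi\|).
\]
\end{Proposition}

\begin{proof}
Modify $\mathfrak S$ by replacing the solution of each forward step with its $n$th Picard iterate, started from zero. Let $u^{(n)}$ be the resulting output. Initially $\Lambda(t)$ and $\chi$ lie in $\W(H_0,l)$. Suppose that before some step they lie in $\W(H_j,l')$, for a.e.\ $t$. We show that after the step they lie in $\W(H_{j+1},l'+n)$.

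\medskip
{\bf Step 1: Backward steps.}
Let $U_t$ be the set of $v\in H$ such that $\langle v,g_i\rangle\ne0$ for at most $j$ indices $i$ with $t_i\le t$. These sets decrease with $t$ and change only at $t_1,\dots,t_M$. Moreover,
\[
H_j\subset U_t,\qquad P_tU_t\cup Q_tU_t\subset U_t\cap H_{j+1}.
\]
Suppose that a Picard iterate of \eqref{back} lies in $\W(U_t,l')$ for a.e.\ $t$. By Lemma~\ref{spaces}(i), so do the corresponding $f_1(t)$ and $\widehat f_2(t)$. Hence, for every $s$, both
\begin{equation}\label{tails}
\chi_1-\int_s^Tf_1\dd t\qquad\text{and}\qquad Q_T\chi_2-\int_s^T\widehat f_2\dd t
\end{equation}
lie in $\W(U_s,l')$. The next iterates $\varphi_1(s)$ and $\varphi_2(s)$ are their images under $P_s$ and $Q_s$, so they lie in $\W(U_s,l')$ as well. On $(s,T)$, the next iterate of $\beta$ consists of the martingale integrands of \eqref{tails}. Lemma~\ref{spaces}(ii), used with $s=0,t_1,\dots,t_{M-1}$, shows that it lies in $\W(U_t,l')$ for a.e.\ $t$.

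The property passes to the limit, so $\overline\varphi(t),\overline\beta(t)\in\W(U_t,l')$ for a.e.\ $t$. These variables are fixed by $P_t$, and therefore belong to $\W(P_tU_t,l')\subset\W(H_{j+1},l')$. The vector $\varphi(0)$ is constant.

\medskip
{\bf Step 2: Forward steps.}
Now let $U_t=H_j\cup\{v\in H_{j+1}:Q_tv=v\}$. These sets increase with $t$, and $Q_tU_t\subset U_t\subset H_{j+1}$. By Lemma~\ref{spaces}(i), (iii) and induction on $i$, the Picard iterates of \eqref{forw} satisfy $\overline{X^{(i)}}(t)\in\W(U_t,l'+i)$ for all $t$. This proves the claim for forward steps. Every component of $\widehat\Lambda$ is a component of $\Lambda$, so $u^{(n)}(t)\in\W(H_L,l+Ln)$.

\medskip
{\bf Step 3: The truncation error.}
Write \eqref{forw} as $X=X^{(1)}+\mathcal TX$ with $\mathcal T$ linear, so that $X-X^{(n)}=\mathcal T^nX$. For $n\ge K$, the norm of $\mathcal T$ with respect to $\sup_te^{-nt}\|X(t)\|$ is at most $\sqrt2K/n+3\sqrt{K/n}\le5\sqrt{K/n}$. Thus
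\[
\sup_t\|X(t)-X^{(n)}(t)\|\le\epsilon_n\sup_t\|X(t)\|,\qquad\epsilon_n=\big(5e^T\sqrt{K/n}\big)^n.
\]
Take $n\ge25e^{2T}K$, so that $\epsilon_n\le1$. After enlarging $c_0$ in \eqref{step}, each modified step differs from the exact one by at most $e^{c_0K}\epsilon_n$ in operator norm, and has norm at most $2e^{c_0K}$. Replacing the steps one at a time gives
\[
\|u_\xi^{\mathfrak S}-u^{(n)}\|\le KL(2e^{c_0K})^L\epsilon_n\,(2+\sqrt T)(1+\|\xi\|).
\]
Since $1\le K\le n$, this is the required bound for a suitable $c_1(T,L)$.
\end{proof}

\subsection{The lower bound}

The following lemma deals with cancellation between terms of opposite signs.

\begin{Lemma}\label{moments}
Let $\mu$ be a finite signed measure on $[-1,1]$ with $\mu(\{x\ne0\})\ne0$. There is an integer $N_0$ such that, for every large $n$, some integer $k\in[2n,2N_0n]$ satisfies $|\int x^k\dd\mu|\ge4^{-N_0n}$.
\end{Lemma}

\begin{proof}
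Choose $N_0\ge2$ with $|\mu|(\{0<x^2\le1/N_0\})<|\mu(\{x\ne0\})|$, and let
\[
b_n(y)=\sum_{j=n}^{N_0n}\binom{N_0n}{j}y^j(1-y)^{N_0n-j}.
\]
Then $0\le b_n\le1$ on $[0,1]$ and $b_n(0)=0$. By the law of large numbers, $b_n(y)\to1$ for $1/N_0<y\le1$. Hence $\liminf_n|\int b_n(x^2)\dd\mu|>0$. The polynomial $b_n(x^2)$ contains only powers $x^k$ with $2n\le k\le2N_0n$, and the absolute values of its coefficients sum to at most $3^{N_0n}$. The assertion follows.
\end{proof}

\begin{Proposition}\label{optimal}
Let $L\ge1$ and $M=L+1$. One can choose the intervals $I_i$, the test variables $g_i$, and constants $c_2\in(0,1)$ and $c_3>0$ so that the following holds. For every large $n$ there are random variables $\xi_n,\eta_n$ of norm one, with $\xi_n$ of degree at most $c_3n$, such that
\[
\xi_n\in\W(H_0,1),\qquad\eta_n\perp\W(H_L,Mn),\qquad\Big|\int_0^T\langle u^*_{\xi_n}(t),\eta_n\rangle\dd t\Big|\ge c_2^n.
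\]
\end{Proposition}

\begin{proof}
Choose $\lambda\in(0,T)$ with
\begin{equation}\label{short}
|q|\lambda^2\le\tfrac14M^{-2L},
\end{equation}
and set $a=T-\lambda$ and $t_i=a+i\lambda/M$. Fix $x_0\in\R^d$ such that $\zeta=x_0^\top m(T)$ has norm one. Since $\zeta$ is independent of $\mathcal G_T$, it lies in $H_0$ for any choice of test variables.

\medskip
{\bf Step 1: Alternating conditional expectations.}
For $j\ge1$, let $\mathcal D_j$ be the set of points $\tau=(r_1,s_1,\dots,r_j,s_j)\in(a,T)^{2j}$ with $r_i<s_i$ for $i\le j$ and $r_{i+1}<s_i$ for $i<j$. Put
\[
v_\tau=Q_{s_j}P_{r_j}\cdots Q_{s_1}P_{r_1}\zeta.
\]
By \eqref{PQ}, $v_\tau=\int_a^T\kappa(t)^\top x_\tau(t)\dd\nu(t)$ for a step function $x_\tau$ with values in $\R^d$. Indeed, the first pair of operators gives $\Sigma(r_1)x_0\mathbf 1_{(r_1,s_1)}$, and each further pair $Q_sP_r$ acts by
\begin{equation}\label{rec}
x\longmapsto x\mathbf 1_{(a,r)}+\Big(\Sigma(r)\int_r^T\kappa\kappa^\top x\dd t\Big)\mathbf 1_{(r,s)}.
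\end{equation}
Since $r_{i+1}<s_i$, the jump at $s_i$ is erased by the next pair. So $x_\tau$ can jump only at $r_1,\dots,r_j,s_j$.

\medskip
{\bf Step 2: Choice of the test variables.}
Let $\mathcal D^*\subset\mathcal D_L$ be the box on which $r_i\in I_i$ and $s_i\in I_M$ for $i=1,\dots,L$. For $\tau\in\mathcal D^*$, \eqref{rec} shows that $x_\tau$ takes successively the values $0,x_1,\dots,x_L,0$, changing at $r_1,\dots,r_L,s_L$, where
\[
x_1=\Sigma(r_1)x_0,\qquad x_{i+1}=\Sigma(r_{i+1})N(r_{i+1},s_i)x_i.
\]
By Lemma~\ref{filter}, $x_i\ne0$ and $x_{i+1}\ne x_i$. Thus $x_\tau$ has exactly one nonzero jump in each $I_i$.

Fix $\tau^0\in\mathcal D^*$. Because $N>0$ on both sides of the jump, the restriction of $\kappa^\top x_{\tau^0}$ to $I_i$ is not a linear combination of the components of $\kappa$. Polynomials are dense in $L^2(I_i)$, so there is a polynomial $\gamma_i$ with
\[
\int_{I_i}\gamma_i^2\dd t=1,\qquad\int_{I_i}\gamma_i\kappa\dd t=0,\qquad\int_{I_i}\gamma_i\kappa^\top x_{\tau^0}\dd t\ne0.
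\]
Take $g_i=\int_{I_i}\gamma_i\dd\nu$, and define $p(\tau)=\prod_{i=1}^M\langle v_\tau,g_i\rangle\in[-1,1]$ on every $\mathcal D_j$.

The factor $\langle v_\tau,g_i\rangle$ vanishes unless $x_\tau$ jumps in $I_i$. By Step~1, $p=0$ on $\mathcal D_j$ for $j<L$. On the box $\mathcal D^*$ the function $p$ is real analytic and $p(\tau^0)\ne0$, so $p\ne0$ almost everywhere there. Define a finite signed measure $\mu$ on $[-1,1]$ by
\[
\int f\dd\mu=\sum_{j\ge1}q(-q)^{j-1}\int_{\mathcal D_j}f(p(\tau))\dd\tau.
\]
The volume of $\mathcal D^*$ is $(\lambda/M)^{2L}$, and that of $\mathcal D_j$ is at most $\lambda^{2j}$. By \eqref{short},
\[
|\mu(\{x\ne0\})|\ge(|q|\lambda^2)^LM^{-2L}-\sum_{j>L}(|q|\lambda^2)^j>0.
\]
For every large $n$, Lemma~\ref{moments} therefore provides an integer $k$ with
\begin{equation}\label{k}
2Mn\le k\le2N_0Mn,\qquad\Big|\int x^k\dd\mu\Big|\ge4^{-N_0Mn}.
\end{equation}

\medskip
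{\bf Step 3: The problem on $[a,T]$.}
Define $\mathcal A_a,\mathcal B_a$ by restricting the $r$-integrals in \eqref{AB} to $r>a$. Their outputs vanish on $[0,a]$, and $\|\mathcal A_a\|\le\lambda^2$. Put
\[
\xi^\circ=\frac{\wick{\zeta^{Mk}}}{\sqrt{(Mk)!}},\qquad\eta^\circ=\frac{\wick{g_1^k\cdots g_M^k}}{\sqrt{(k!)^M}},\qquad w=q(I+q\mathcal A_a)^{-1}\mathcal B_a\xi^\circ.
\]
The $g_i$ are orthonormal, so $\|\xi^\circ\|=\|\eta^\circ\|=1$. The Neumann series for $w$ converges by \eqref{short}, and \eqref{wick} gives
\[
\int_0^Tw(t)\dd t=\sum_{j\ge1}q(-q)^{j-1}\int_{\mathcal D_j}\frac{\wick{v_\tau^{Mk}}}{\sqrt{(Mk)!}}\dd\tau.
\]
Using \eqref{wick} again, and then \eqref{k}, we get
\begin{equation}\label{pair}
\Big|\int_0^T\langle w(t),\eta^\circ\rangle\dd t\Big|=\sqrt{\frac{(Mk)!}{(k!)^M}}\,\Big|\int x^k\dd\mu\Big|\ge4^{-N_0Mn}.
\end{equation}

\medskip
{\bf Step 4: Return to $[0,T]$.}
For $0<\varepsilon<a$, let $g_0$ be a test variable for $(a-\varepsilon,a)$. It is orthogonal to $\zeta$, to the increments of $\nu$ after time $a$, and to the Gaussian variables that generate $\mathcal F_{a-\varepsilon}$. Hence it is independent of $\xi^\circ,\eta^\circ,w$ and $\mathcal F_{a-\varepsilon}$ jointly. Set
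\[
\xi_n=g_0\xi^\circ,\qquad\eta_n=g_0\eta^\circ,\qquad\widetilde u=g_0w\in\mathcal U_{ad}.
\]
Then $\|\xi_n\|=\|\eta_n\|=1$ and $\langle\widetilde u(t),\eta_n\rangle=\langle w(t),\eta^\circ\rangle$. We have
\[
q(\mathcal B\xi_n-\mathcal A\widetilde u)(t)=qQ_t\int_0^tP_r\Big[g_0\Big(\xi^\circ-\int_r^Tw\dd s\Big)\Big]\dd r.
\]
The integrand vanishes for $r\le a-\varepsilon$. For $r\ge a$ the factor $g_0$ passes through $P_r$ and $Q_t$, so that part of the right side equals $g_0w(t)$. Consequently
\[
\|(I+q\mathcal A)\widetilde u-q\mathcal B\xi_n\|\le|q|\,\varepsilon\sqrt T\,(1+\sqrt T\|w\|).
\]
Since $I+q\mathcal A\ge\delta I$, it follows that $\|u^*_{\xi_n}-\widetilde u\|\to0$ as $\varepsilon\to0$. For small $\varepsilon$, depending on $n$, \eqref{pair} gives the required inequality with $c_2=4^{-N_0M}/2$.

The products defining $\xi_n$ and $\eta_n$ are also Wick products. Thus $\xi_n\in\W(H_0,1)$, and its degree is $Mk+1\le3N_0M^2n$. Finally, consider a generator $\wick{v^bw_1\cdots w_j}$ of $\W(H_L,Mn)$. Since $M>L$, some $g_i$ with $1\le i\le M$ is orthogonal to $v$. In a nonzero term of \eqref{wick}, the $k$ copies of $g_i$ in $\eta_n$ would have to be paired with distinct factors among $w_1,\dots,w_j$. This is impossible because $j\le Mn<k$. Hence $\eta_n\perp\W(H_L,Mn)$.
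\end{proof}

\begin{Theorem}\label{lower}
Let {\rm(H1)} and {\rm(H2)} hold.

{\rm(i)} For every $L\ge1$ there is $c_L>0$ with the following property. For every $K\ge1$ there is a terminal state $\xi$, of norm one and degree at most $c_LK$, such that
\[
J(\xi;u^{\mathfrak S}_\xi)-V(\xi)\ge e^{-c_LK}\qquad\text{for all }\mathfrak S\in\mathscr S(L,K).
\]

{\rm(ii)} There is a dense $G_\delta$ subset of $L^2_{\mathcal F_T}(\Omega;\R)$ such that, for each $\xi$ in it, no decoupling scheme $\mathfrak S$ satisfies $u_\xi^{\mathfrak S}=u_\xi^*$.
\end{Theorem}

\begin{proof}
Put $d_{L,K}(\xi)=\inf_{\mathfrak S\in\mathscr S(L,K)}\|u_\xi^{\mathfrak S}-u_\xi^*\|$, and use the test variables of Proposition~\ref{optimal}. Let $\xi'$ have degree at most $l$, where $l\ge1$. Let $\alpha>0$, and let $n\ge\max(l,c_1K)$ be large enough for Proposition~\ref{optimal}. Then $\xi=\xi'+\alpha\xi_n$ lies in $\W(H_0,l)$.

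Since $l+Ln\le Mn$, the values of the process $u^{(n)}$ in Proposition~\ref{schemes} are orthogonal to $\eta_n$. So are those of $u^*_{\xi'}$, which have degree at most $l$. Pairing $u_\xi^*-u_\xi^{\mathfrak S}$ with $\eta_n$ and integrating in time gives
\begin{equation}\label{main}
d_{L,K}(\xi'+\alpha\xi_n)\ge\alpha T^{-1/2}c_2^n-(c_1K/n)^{n/2}(1+\|\xi'\|+\alpha).
\end{equation}

For (i), take $\xi'=0$, $l=\alpha=1$ and $n=\lceil c_4K\rceil$. If $c_4$ is large enough, independently of $K$, the right side of \eqref{main} is at least $\frac12T^{-1/2}c_2^n$. The conclusion follows from \eqref{gap}.

For (ii), the maps $\xi\mapsto u_\xi^{\mathfrak S}$ are affine, and by \eqref{step} they are uniformly Lipschitz over $\mathscr S(L,K)$. Hence $\{d_{L,K}>0\}$ is open. It is dense, because variables of finite degree are dense and, for any $\alpha>0$, the right side of \eqref{main} is positive for large $n$. Every scheme belongs to $\mathscr S(L,K)$ for some integers $L,K$. Baire's theorem, applied to these countably many sets, completes the proof.
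\end{proof}

\subsection{Construction of nearly optimal schemes}

The spectral radius of $\Sigma(t)N(t,T)$ is continuous in $t$. It vanishes at $t=0,T$ and is less than one in between, by Lemma~\ref{filter}. We can therefore fix $\varepsilon>0$ and $\rho\in(0,1)$ such that the smooth function $S=(\Sigma+\varepsilon I)^{1/2}$ satisfies $S(t)N(t,T)S(t)\le\rho I$ on $[0,T]$.

Fix $k\ge1$. Let $\mathbb V=\bigoplus_{n=0}^k\Sym^n(\R^d)$, with the Euclidean norm inherited from the tensor powers. For a $d\times d$ matrix $X$, write $X^\otimes=\bigoplus_{n=0}^kX^{\otimes n}$, acting on $\mathbb V$. Define
\[
A=\Big(\frac{\mathrm d}{\mathrm dt}S^\otimes\Big)(S^\otimes)^{-1},\qquad B=(1,0,\dots,0)\in\mathbb V,\qquad\Theta=(S^{-1}\Sigma S^{-1})^\otimes.
\]
Let $C$ send $w\in\Sym^{n-1}(\R^d)$ to $-\sqrt n\,\Sym(S\kappa\otimes w)$ for $1\le n\le k$, and let it vanish on $\Sym^k(\R^d)$. Here $\Sym$ is the orthogonal projection onto symmetric tensors. Then
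\begin{equation}\label{size}
|A|\le k|\dot SS^{-1}|,\qquad|C|^2\le k|S\kappa|^2,\qquad0\le\Theta\le I,\qquad AB=0.
\end{equation}
For $u\in\mathcal U_{ad}$, let $(y,z)$ be the $\mathbb G$-adapted solution of
\begin{equation}\label{lift}
\mathrm dy=(Ay+Bu+Cz)\dd t+z\dd\nu,\qquad y(T)=0.
\end{equation}
Define a self-adjoint operator $\mathcal A^{(k)}\ge0$ on $\mathcal U_{ad}$ by $\langle\mathcal A^{(k)}u,u\rangle=\E\int_0^Ty^\top\Theta y\dd t$.

\begin{Lemma}\label{trunc}
We have $0\le\mathcal A-\mathcal A^{(k)}\le T^2\rho^{k+1}I$. If $u(t)$ has degree at most $k$ for a.e.\ $t$, then $\mathcal Au=\mathcal A^{(k)}u$.
\end{Lemma}

\begin{proof}
For $U\in L^2(\mathcal G_T)$, let $y^U$ solve \eqref{lift} with $u=0$ and terminal value $BU$. For $f\in L^2(0,T)$, put $\mathcal E_f(t)=\exp(\int_0^tf\dd\nu-\frac12\int_0^tf^2\dd s)$ and $a_f(t)=\int_t^Tf\kappa\dd s$. It\^o's formula shows that the solution for $U=\mathcal E_f(T)$ is
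\[
y^U(t)=\mathcal E_f(t)\bigoplus_{n=0}^k\frac{(S(t)a_f(t))^{\otimes n}}{\sqrt{n!}},\qquad z^U=fy^U.
\]
Fix $t$. By \eqref{PQ}, for $U=\mathcal E_f(T)$ and $U'=\mathcal E_g(T)$,
\[
\langle P_tU,P_tU'\rangle=e^{\int_0^tfg\dd s}\sum_{n=0}^\infty\frac{(a_f(t)^\top\Sigma(t)a_g(t))^n}{n!},
\]
while $\E[y^U(t)^\top\Theta(t)y^{U'}(t)]$ is the same expression with the sum stopped at $n=k$.

Let $R$ be the operator on $L^2(t,T)$ with bilinear form $a_f(t)^\top\Sigma(t)a_g(t)$. Its nonzero eigenvalues are those of $\Sigma(t)N(t,T)$, so $0\le R\le\rho I$. The chaos expansion in the increments of $\nu$ after $t$ identifies $L^2(\mathcal G_T)$ with $L^2(\mathcal G_t)\otimes\bigoplus_{n\ge0}\Sym^nL^2(t,T)$. The exponentials span a dense subspace, so the two forms above are represented by $I\otimes\bigoplus_{n\ge0}R^{\otimes n}$ and $I\otimes\bigoplus_{n\le k}R^{\otimes n}$. Hence, for all $U\in L^2(\mathcal G_T)$,
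\begin{equation}\label{tail}
0\le\|P_tU\|^2-\E[y^U(t)^\top\Theta(t)y^U(t)]\le\rho^{k+1}\|U\|^2,
\end{equation}
and the difference is zero if $U$ has degree at most $k$.

Now take $U=\int_t^Tu\dd s$. Since $AB=0$, the process $y(s)-B\int_t^su\dd r$ solves the uncontrolled equation on $[t,T]$, with terminal value $-BU$. Thus $y(t)=-y^U(t)$. Integrating \eqref{tail} in $t$ proves the inequalities. For $u$ of degree at most $k$ it gives $\langle(\mathcal A-\mathcal A^{(k)})u,u\rangle=0$, which implies the last assertion.
\end{proof}

We decouple the truncated problem as in \cite{LZ,SWX}. To control the gain, we need a bound on the Riccati solution that does not depend on $k$.

\begin{Lemma}\label{ric}
Let $-\dot\vartheta=1+q^-\vartheta^2$ with $\vartheta(T)=0$; this function is finite on $[0,T]$ by {\rm(H2)}. The equation
\begin{equation}\label{riccati}
\dot\Gamma=A\Gamma+\Gamma A^\top+q\Gamma\Theta\Gamma-BB^\top-C\Gamma C^\top,\qquad\Gamma(T)=0,
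\end{equation}
has a solution on $[0,T]$, and $0\le\Gamma\le\vartheta(0)I$.
\end{Lemma}

\begin{proof}
Suppose that a symmetric matrix function $X$ satisfies
\begin{equation}\label{lyap}
-\dot X=-\widetilde AX-X\widetilde A^\top+CXC^\top+E,\qquad X(T)=0,
\end{equation}
with continuous coefficients and $E\ge0$. Variation of constants and Picard iteration show that $X\ge0$. On its maximal interval of existence, $\Gamma$ satisfies \eqref{lyap} with $\widetilde A=A+\frac q2\Gamma\Theta$ and $E=BB^\top$. Hence $\Gamma\ge0$.

Let $\Xi=(SN(\cdot,T)S)^\otimes$. Differentiating the tensor powers gives $\dot\Xi=A\Xi+\Xi A^\top-C\Xi C^\top$. Also $BB^\top\le\Xi\le I$, so $\Xi\Theta\Xi\le\Xi$. The difference $X=\vartheta\Xi-\Gamma$ satisfies \eqref{lyap} with
\[
\widetilde A=A+\tfrac q2(\vartheta\Xi+\Gamma)\Theta,\qquad E=\Xi-BB^\top+\vartheta^2(q^-\Xi+q\,\Xi\Theta\Xi)\ge0.
\]
Therefore $\Gamma\le\vartheta\Xi\le\vartheta(0)I$, and the solution extends to $[0,T]$.
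\end{proof}

\begin{Theorem}\label{upper}
Let {\rm(H1)} and {\rm(H2)} hold. Solve successively
\begin{equation}\label{four}
\begin{cases}
\mathrm d\varphi=\beta_1\dd W_1+\beta_2\dd W_2,&\varphi(T)=\xi,\\
\mathrm dX=q\varphi\dd t,&X(0)=0,\\
\mathrm d\psi=\big[(A+q\Gamma\Theta)\psi+C\beta_3+B\widehat X\big]\dd t+\beta_3\dd\nu,&\psi(T)=0,\\
\mathrm dx=\big[-(A+q\Gamma\Theta)^\top x+q\Theta\psi\big]\dd t-C^\top x\dd\nu,&x(0)=0,
\end{cases}
\end{equation}
the last two equations in the filtration $\mathbb G$, and put $u_k=B^\top x+\widehat X$. There is $c_*\ge1$, independent of $k$, such that this scheme belongs to $\mathscr S(4,c_*k)$ and
\[
J(\xi;u_k)-V(\xi)\le c_*\rho^{2k}\|\xi\|^2\qquad\text{for all }\xi\in L^2_{\mathcal F_T}(\Omega;\R).
\]
If $\xi$ has degree at most $k$, then $u_k=u^*_\xi$.
\end{Theorem}

\begin{proof}
The bound on the gain follows from \eqref{size} and Lemma~\ref{ric}. The first two equations give $\widehat X=q\mathcal B\xi$. By It\^o's formula and \eqref{riccati}, the pair $y=\psi-\Gamma x$, $z=\beta_3+\Gamma C^\top x$ solves \eqref{lift} with $u=u_k$, and
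\[
\mathrm dx=(-A^\top x+q\Theta y)\dd t-C^\top x\dd\nu.
\]
Let $y'$ solve \eqref{lift} for an arbitrary $u'\in\mathcal U_{ad}$. It\^o's formula for $x^\top y'$ gives
\[
\E\int_0^T\big(q\,y^\top\Theta y'+(B^\top x)u'\big)\dd t=0.
\]
Thus $B^\top x=-q\mathcal A^{(k)}u_k$, that is, $(I+q\mathcal A^{(k)})u_k=q\mathcal B\xi$. Since $0\le\mathcal A^{(k)}\le\mathcal A$, we have $I+q\mathcal A^{(k)}\ge\delta I$, and
\[
u_k-u_\xi^*=q(I+q\mathcal A^{(k)})^{-1}(\mathcal A-\mathcal A^{(k)})u_\xi^*.
\]
Both conclusions now follow from Lemma~\ref{trunc} and \eqref{gap}.
\end{proof}

Combining Example~\ref{ex}, Theorem~\ref{lower} and Theorem~\ref{upper} with $k=\lfloor K/c_*\rfloor$, we obtain the following dichotomy.

\begin{Corollary}\label{cor}
Let {\rm(H2)} hold, and put
\[
\mathcal R(L,K)=\inf_{\mathfrak S\in\mathscr S(L,K)}\ \sup_{\|\xi\|\le1}\big[J(\xi;u_\xi^{\mathfrak S})-V(\xi)\big].
\]
If $h^\top e^{Ft}\sigma\equiv0$, then $\mathcal R(2,K)=0$ for all large $K$. Otherwise $\mathcal R(L,K)\ge e^{-c_LK}$ for all $L,K\ge1$, and there is $c>0$ such that $\mathcal R(L,K)\le e^{-cK}$ for all $L\ge4$ and all large $K$.
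\end{Corollary}

\section{Conclusions}\label{s4}

The representation of Li, Yu and Yue depends on their choice of filtration. For the scalar problem \eqref{state} under (H2), any nonzero signal in \eqref{obs} rules out exact decoupling for generic terminal states, although the cost stays uniformly convex and the filter stays finite-dimensional. Neither a positive state weight, nor larger dimensions, nor finitely many additional equations restores it. Exact decoupling remains possible for polynomial terminal states. For any fixed number $L\ge4$ of steps, the gain needed to handle all polynomials of a given degree grows linearly with that degree.

The lower bound concerns linear equations with bounded deterministic coefficients. It does not exclude representations with random or unbounded coefficients. We have not determined the best constant in the exponent, or whether two or three steps already attain an exponential rate.

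\begin{thebibliography}{99}
\bibitem{HMS} M. Hazewinkel, S. I. Marcus and H. J. Sussmann, Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem, \emph{Systems Control Lett.} 3 (1983), 331--340.
\bibitem{HWX} J. Huang, G. Wang and J. Xiong, A maximum principle for partial information backward stochastic control problems with applications, \emph{SIAM J. Control Optim.} 48 (2009), 2106--2117.
\bibitem{J} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{KM} J. W. Kim and P. G. Mehta, Duality for nonlinear filtering I: Observability, arXiv:2208.06586.
\bibitem{LYY} J. Li, Z. Yu and W. Yue, Indefinite linear-quadratic optimal control problems of backward stochastic differential equations with partial information, arXiv:2507.14992.
\bibitem{LZ} A. E. B. Lim and X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations, \emph{SIAM J. Control Optim.} 40 (2001), 450--474.
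\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I: General Theory}, 2nd ed., Springer, 2001.
\bibitem{MW} S. I. Marcus and A. S. Willsky, Algebraic structure and finite dimensional nonlinear estimation, \emph{SIAM J. Math. Anal.} 9 (1978), 312--327.
\bibitem{SWenX} J. Sun, J. Wen and J. Xiong, General indefinite backward stochastic linear-quadratic optimal control problems, \emph{ESAIM Control Optim. Calc. Var.} 28 (2022), Paper 35.
\bibitem{SWX} J. Sun, Z. Wu and J. Xiong, Indefinite backward stochastic linear-quadratic optimal control problems, arXiv:2104.04747.
\bibitem{SX} J. Sun and J. Xiong, Stochastic linear-quadratic optimal control with partial observation, arXiv:2202.13632.
\bibitem{WWY} G. Wang, W. Wang and Z. Yan, Linear quadratic control of backward stochastic differential equation with partial information, arXiv:2012.08032.
\bibitem{WWX} G. Wang, Z. Wu and J. Xiong, A linear-quadratic optimal control problem of forward-backward stochastic differential equations with partial information, \emph{IEEE Trans. Automat. Control} 60 (2015), 2904--2916.
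\end{thebibliography}

\end{document}
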